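\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}

\begin{document}
\title{The Cost of Finite Order in LQG Synthesis for a Heated/Cooled Rod with Point Actuators and Point Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Linear Quadratic Gaussian compensator for a rod with point actuators and point sensors is infinite dimensional. We ask how much is lost when only $n$ states are allowed. For Neumann boundary conditions and a constant state weight, and under a rank condition, the least excess cost among all stabilizing linear time invariant compensators of order $n$ lies between two constant multiples of $n^{-7/2}\exp(-4\pi\sqrt{n/r})$ for large $n$. For spatially uniform noise the condition holds with $r=1$ whenever no sensor is at an actuator. For spatially white noise it holds with $r=1$ for one actuator and one sensor, and with $r=m$ for $m$ matched collocated pairs. Linear time varying compensators gain at most a power of $n$. On a smooth bounded domain of dimension $d=2$ or $3$, with uniform noise and devices at distinct interior points, the excess cost is $\exp(-2\pi\sqrt{(5-d)n})$ up to powers of $n$.
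\end{abstract}

\section{Introduction}
Linear Quadratic Gaussian (LQG) synthesis connects a Kalman filter to an optimal state feedback, and the compensator it delivers has as many states as the plant. Krener \cite{Kr21} posed this problem for a rod whose actuators and sensors are delta functions. The optimal compensator is then a partial differential equation, while any compensator that is implemented has some finite order $n$. Let $J_*$ be the optimal cost and let $J_n$ be the infimum of the cost over all stabilizing linear compensators with at most $n$ states. The excess cost $J_n-J_*$ is the limit against which every discretization and every reduction method has to be judged.

Stabilizing compensators of finite order have long been known to exist for parabolic systems with unbounded control and observation, see Curtain \cite{Cu84} and, more recently, Katz and Fridman \cite{KF20}. They can be computed by finite elements \cite{La95} and reduced by balanced truncation \cite{PP18,RO27}. Bernstein and Hyland \cite{BH86} derived necessary conditions for the best compensator of a fixed order. Ren, Zheng, Fazel and Li \cite{RZFL22} bounded the cost of reducing a given compensator for a finite dimensional plant. The closest rate results that we know are those of Opmeer \cite{Op15} and Stillfjord \cite{St18}, who bounded the singular values of Gramians and of Riccati operators with finite rank weights by $\exp(-c\sqrt n)$. We know of no earlier result that determines the size of $J_n-J_*$ for the heat equation.

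We show that for the rod, under a rank condition that we verify in several cases,
\begin{equation}\label{main}
J_n-J_*\asymp n^{-7/2}\exp\left(-4\pi\sqrt{n/r}\right),
\end{equation}
where $\asymp$ means equality up to constant factors for large $n$. So to come within $\epsilon$ of the optimal cost it is necessary and sufficient to use
\[
\left(\frac{r}{16\pi^2}+o(1)\right)\log^2\frac1\epsilon
\]
states. The locations, weights and noise levels enter the leading term only through the integer $r$. For the spatially uniform noise of \cite{Kr21} we have $r=1$ for any number of actuators and sensors, provided that no sensor is at an actuator.

The method is as follows. Completing the square turns the problem into one of rational approximation. The Riccati equations then show that the optimal compensator, although it is meromorphic, behaves at high frequency like a function with a branch cut, and they give the jump across the cut. The factor $n^{-7/2}$ is the product of $n^{1/2}$, which comes from approximating the cut, and $n^{-4}$, which comes from keeping on the order of $\sqrt n$ low modes exactly.

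Several of the tools are classical. The cost formula is the Wiener-Hopf formula of \cite{YJB76}. For scalar functions with a power singularity, sharp rates of rational approximation are due to Andersson \cite{An88,An94} and Stahl \cite{St03}, among others. Our lower bound is a matrix version of the logarithmic integral argument that goes back to Newman \cite{Ne64}, and our upper bound uses the tapered quadrature of \cite{HHT23}. The phase space count in Section 7 follows ideas of \cite{Wi66,LST16}.

In the next section we set up the problem and complete the square. Section 3 describes the optimal compensator at high frequency and Section 4 proves the main theorem. Sections 5 and 6 verify the rank condition in examples. Section 7 treats time varying compensators, Section 8 treats dimensions two and three, and Section 9 concludes.

\section{LQG Synthesis with a Compensator of Given Order}
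The rod is $\Omega=(0,1)$. For use in Section 8, in this section $\Omega$ may also be a smooth bounded connected domain of dimension $d=2$ or $3$. Let $A$ be the Neumann Laplacian on $L^2(\Omega)$, with orthonormal eigenfunctions $A\phi_j=-\mu_j\phi_j$ and $\phi_0$ a positive constant. For the rod $\mu_j=j^2\pi^2$.

The devices occupy distinct sites $x_1,\ldots,x_N$, which may include the ends of the rod. Put $\delta\eta=\sum_j\eta_j\delta(x-x_j)$, so that $\delta^*z=(z(x_1),\ldots,z(x_N))'$. A prime denotes the transpose. The model is
\[
\frac{\partial z}{\partial t}=Az+Bu+W^{1/2}v,\qquad y=Cz+w,\qquad B=\delta B_0,\quad C=C_0\delta^*,
\]
where $v,w$ are independent standard white noises and the real matrices $B_0$ ($N\times m$) and $C_0$ ($p\times N$) have ranks $m$ and $p$. We assume that $b_0=B^*\phi_0$ and $c_0=C\phi_0$ are not zero. The cost is the steady state mean of $q\int z^2\,dx+|u|^2$ with $q>0$. The control weight and the measurement noise levels of \cite{Kr21} have been absorbed into $B_0$ and $C_0$.

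We assume that $W=\sigma^2I+W_0$, where $\sigma\ge0$, the range of $W_0\ge0$ lies in the span of finitely many $\phi_j$, and $W\phi_0\ne0$. The noise is \emph{white} if $W=\sigma^2I$. It is \emph{uniform}, as in \cite{Kr21}, if $W$ is a multiple of $\phi_0\phi_0^*$. When $d>1$ we assume that $\sigma=0$, that the sites are interior, and that no site carries both an actuator and a sensor.

We take the following facts from \cite[Theorems 2.2.1 and 2.2.2]{LT00}. They apply because $(1-A)^{-\theta}\delta$ is bounded for $\theta>d/4$ and the neutral mode is actuated, sensed, weighted and excited. There are unique $P,\Sigma\ge0$, with $(1-A)^\theta P$ and $(1-A)^\theta\Sigma$ bounded for all $\theta<1$, such that
\begin{equation}\label{ric}
AP+PA+qI=F^*F,\qquad A\Sigma+\Sigma A+W=LL^*,
\end{equation}
where $F=B^*P$ and $L=\Sigma C^*$ are bounded. These equations hold as forms on the domain of $(1-A)^\epsilon$ for any $\epsilon>0$. Both $A-BF$ and $A-LC$ generate exponentially stable analytic semigroups.

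If $\sigma=0$ then by uniqueness $\Sigma$ is the solution of a matrix Riccati equation on the span of finitely many $\phi_j$. For uniform noise it is a positive multiple of $\phi_0\phi_0^*$. We do not use the diagonal series for $P$ proposed in \cite{Kr21}, because by (\ref{ric}) a diagonal $P$ would make infinitely many nonzero vectors $F\phi_j\in\mathbb R^m$ mutually orthogonal.

Let $\Phi(s)=(s-A)^{-1}$, let $\cG=\delta^*\Phi\delta$ be the matrix of values of the Green function, and let $G=C_0\cG B_0$. When $d>1$ only off diagonal entries of $\cG$ enter $G$. As $s\to\infty$ in the sector $S=\{|\arg s|\le7\pi/8\}$ we have $\Phi=O(1/s)$ and $\Phi\delta\to0$ by the spectral theorem, and $G\to0$ by (\ref{green}) and (\ref{green2}) below.

A compensator of order $n$ is a real strictly proper rational matrix $K$ of McMillan degree at most $n$, connected by $u=Ky$. A feedthrough would make the cost infinite. We do not require $K$ to be stable. Put $T=K(I-GK)^{-1}$. We say that $K$ is \emph{stabilizing} if the closed loop transfer functions
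\begin{equation}\label{four}
T,\qquad \Phi BT,\qquad TC\Phi,\qquad \Psi=\Phi+\Phi BTC\Phi
\end{equation}
have no poles in $\re s\ge0$. They are then $O(1/(1+|s|))$ there. For the rod and a minimal realization of $K$ this is equivalent to exponential stability \cite{Re93}.

In $\re s\ge0$ the only pole of $\Phi$ and $G$ is at $0$, with residues $\phi_0\phi_0^*$ and $c_0b_0'$. So $K$ is stabilizing exactly when $T$, $b_0'T/s$, $Tc_0/s$ and $1/s+b_0'Tc_0/s^2$ have no poles there. It follows that
\begin{equation}\label{five}
TG,\quad GT,\quad G+GTG,\quad \Phi B(I+TG),\quad (I+GT)C\Phi
\end{equation}
are bounded in $\re s\ge0$. Let $\|f\|^2=\frac1{2\pi}\int|f(i\omega)|^2d\omega$ define the norm of the Hardy space $\cH_2$ of the right half plane, with $|\cdot|$ the Hilbert-Schmidt norm. The cost is
\[
J(K)=q\|\Psi W^{1/2}\|^2+\|TC\Phi W^{1/2}\|^2+q\|\Phi BT\|^2+\|T\|^2,
\]
and $J_n$ is its infimum over the stabilizing compensators of order $n$.

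The LQG compensator is $K_*=-F(s-A+BF+LC)^{-1}L$. We write its equations in terms of $u$ and the innovation. This exhibits $K_*$ as the upper right block of $\cN^{-1}$, where
\[
\cN=\begin{bmatrix}D_c&F\Phi L\\ G&D_f\end{bmatrix},\qquad D_c=I+F\Phi B,\quad D_f=I+C\Phi L.
\]
For $d>1$ we take this as the definition. In $S$ we have $\cN\to I$ and $K_*=O(1/s)$. The corresponding $T$ is $T_*=-D_c^{-1}F\Phi LD_f^{-1}$.

Let $\Phi_c=\Phi-\Phi BD_c^{-1}F\Phi$ and $\Phi_f=\Phi-\Phi LD_f^{-1}C\Phi$ be the resolvents of $A-BF$ and $A-LC$. They have no poles in $\re s\ge0$. Neither do $\Phi_cB$ and $C\Phi_f$, since a Laurent coefficient is determined by its action on $L^2(\Omega)$. For $K_*$ the functions (\ref{four}) are
\[
-F\Phi_cL(I-C\Phi_fL),\quad-\Phi_cBF\Phi_fL,\quad-F\Phi_cLC\Phi_f,\quad\Phi_f+\Phi_cLC\Phi_f,
\]
so $K_*$ is stabilizing.

Now we complete the square. Suppose that $z_0\in L^2(\Omega)$ and that both $u$ and $z=\Phi(z_0+Bu)$ are in $\cH_2$. On the imaginary axis (\ref{ric}) gives
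\[
q|z|^2+|u|^2=|u+Fz|^2+2\re g,\qquad g(s)=\langle z(s),Pz_0\rangle .
\]
Thus $\re g$ is integrable. Also $sg(s)\to\langle z_0,Pz_0\rangle$ as $s\to+\infty$, so Poisson's formula gives $\frac1\pi\int\re g(i\omega)\,d\omega=\langle z_0,Pz_0\rangle$. Hence
\begin{equation}\label{sq}
q\|z\|^2+\|u\|^2=\langle z_0,Pz_0\rangle+\|u+Fz\|^2 .
\end{equation}
We apply this to the response to each component of $v$ and $w$ and sum to get
\[
J(K)=\tr PW+\|XW^{1/2}\|^2+\|Z\|^2,\qquad Z=D_cT,\quad X=(F+ZC)\Phi .
\]
Here $Z=T+F\Phi BT$ and $X=TC\Phi+F\Psi$ are in $\cH_2$, and $\tr PW$ is finite because $P$ is of trace class when $d=1$. Since $X'=\Phi(F^*+C^*Z')$, the dual of (\ref{sq}) applies to each column of $X'$ and yields $\|XW^{1/2}\|^2+\|Z\|^2=\tr F\Sigma F^*+\|Z+XL\|^2$. Therefore
\begin{equation}\label{cost}
J(K)=J_*+\|D_c(T-T_*)D_f\|^2,\qquad J_*=\tr PW+\tr F\Sigma F^* .
\end{equation}

Next we compare (\ref{cost}) with an open loop error. Let $e_n(f)$ be the infimum of $\|f-R\|$ over real strictly proper rational $R$ of McMillan degree at most $n$ with $f-R\in\cH_2$. Put $K_a(s)=K_*(s+a)$.

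Fix $a>0$ so large that $G$, $T_*$, $D_c-I$ and $D_f-I$ are small on $\re s\ge a$. If $J(K)-J_*=\epsilon^2$ then by (\ref{cost}) $T-T_*$ is $O(\epsilon)$ on that half plane, both uniformly and in its Hardy norm. For small $\epsilon$ the identity
\begin{equation}\label{diff}
K-K_*=(I+TG)^{-1}(T-T_*)(I+GT_*)^{-1}
\end{equation}
then shows that $e_n(K_a)=O(\epsilon)$.

Conversely let $K=K_*+\Delta$ be of order $n$ with $\|\Delta(\cdot-1)\|=\epsilon$ small. Then $\Delta=O(\epsilon)$ on $\re s\ge0$, both uniformly and in $\cH_2$, and
\[
T-T_*=(I+T_*G)\,\Delta\left(I-(G+GT_*G)\Delta\right)^{-1}(I+GT_*).
\]
The functions (\ref{five}) are bounded for $T_*$. So $K$ is stabilizing, and $J(K)-J_*=O(\epsilon^2)$ by (\ref{cost}). Writing $\lesssim$ for inequality up to a constant factor, we conclude that
\begin{equation}\label{comp}
e_n(K_a)^2\lesssim J_n-J_*\lesssim e_n(K_{-1})^2
\end{equation}
as soon as the right side is small enough.

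\section{The Optimal Compensator at High Frequency}
From here through Section 7 the domain is the rod, and $c$ denotes positive constants that may change from line to line. For $x_i\le x_j$ we have
\[
\cG_{ij}(s)=\frac{\cosh(\sqrt s\,x_i)\cosh(\sqrt s\,(1-x_j))}{\sqrt s\,\sinh\sqrt s}.
\]
Let $E$ be the diagonal matrix with $E_{jj}=2$ if $x_j$ is an end of the rod and $E_{jj}=1$ otherwise. Then for large $s\in S$
\begin{equation}\label{green}
\cG(s)=\frac{E}{2\sqrt s}+O\left(e^{-c\sqrt{|s|}}\right).
\end{equation}

We show that $\cG$ accounts for all the singularities of $\cN$ far out on the negative axis. Write the first equation of (\ref{ric}) as $(-s-A)P+P(s-A)+F^*F=qI$. Multiplying by $B^*\Phi(-s)$ on the left and $\Phi(s)$ on the right gives
\begin{equation}\label{refl}
D_c(-s)'F\Phi(s)=B^*\Phi(-s)\left(q\Phi(s)-P\right).
\end{equation}
We substitute $\Phi(-s)\Phi(s)=(\Phi(-s)-\Phi(s))/(2s)$ and treat the second equation of (\ref{ric}) in the same way. With $\tilde D_c=D_c(-s)'$ and $\tilde D_f=D_f(-s)'$ the result is
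\[
F\Phi(s)=Y_c\,\delta^*\Phi(s)+U,\qquad \Phi(s)L=\Phi(s)\delta\,Y_f+V,
\]
where
\begin{align*}
Y_c&=-\frac q{2s}\tilde D_c^{-1}B_0',& U&=\tilde D_c^{-1}B^*\Phi(-s)\left(\frac q{2s}-P\right),\\
Y_f&=-\frac{\sigma^2}{2s}C_0'\tilde D_f^{-1},& V&=\left(\frac{\sigma^2}{2s}+\Phi(s)W_0-\Sigma\right)\Phi(-s)C^*\tilde D_f^{-1}.
\end{align*}
Hence
\begin{equation}\label{split}
\cN=\begin{bmatrix}I+UB&Y_c\delta^*V+UL\\0&I+CV\end{bmatrix}
+\begin{bmatrix}Y_c\\C_0\end{bmatrix}\cG(s)\begin{bmatrix}B_0&Y_f\end{bmatrix}.
\end{equation}
Since $\Phi(s)W_0$ is rational, everything here except $\cG(s)$ is holomorphic for large $s$ with $-s\in S$. In that region $UB\to0$ and $\delta^*V\to0$. Moreover $sUL\to FL$, because the columns of $PL$ lie in $H^1(0,1)$ and $-s\Phi(-s)\to I$ strongly on that space.

Let $\cN^\pm$ be (\ref{split}) with $\cG(s)$ replaced by $\mp iE/(2\sqrt{-s})$. This is the continuation of $E/(2\sqrt s)$ from the upper or lower half plane across the negative axis. Let $K^\pm$ be the upper right block of $(\cN^\pm)^{-1}$. It is holomorphic and equal to $-(FL+o(1))/s$ for large $s$ with $-s\in S$. By (\ref{green}),
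\begin{equation}\label{close}
K_*-K^\pm=O\left(e^{-c\sqrt{|s|}}\right)\quad\mbox{for large }s\in S\cap(-S),\ \pm\operatorname{Im}s>0 .
\end{equation}

To compute the jump we use $(\cN^-)^{-1}-(\cN^+)^{-1}=(\cN^-)^{-1}(\cN^+-\cN^-)(\cN^+)^{-1}$ together with
\begin{align*}
\begin{bmatrix}I&0\end{bmatrix}(\cN^-)^{-1}\begin{bmatrix}Y_c\\C_0\end{bmatrix}&=-\frac1s\left(\frac q2B_0'+FLC_0+o(1)\right),\\
\begin{bmatrix}B_0&Y_f\end{bmatrix}(\cN^+)^{-1}\begin{bmatrix}0\\I\end{bmatrix}&=-\frac1s\left(B_0FL+\frac{\sigma^2}2C_0'+o(1)\right).
\end{align*}
We find that as $\lambda\to\infty$ in $S$
\begin{equation}\label{jump}
h(\lambda):=\frac{K^-(-\lambda)-K^+(-\lambda)}{2\pi i}=-\frac{M+o(1)}{2\pi\lambda^{5/2}},
\end{equation}
where $M$ is the $m\times p$ matrix
\begin{equation}\label{M}
M=\left(\frac q2B_0'+FLC_0\right)E\left(B_0FL+\frac{\sigma^2}2C_0'\right).
\end{equation}
The function $h$ is holomorphic, and it is real for real $\lambda$.

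To pass from $K_*$ to $h$ we use Cauchy integrals over curves $\gamma$ in $\re\zeta\le0$,
\[
\cC_\gamma g(s)=\frac1{2\pi i}\int_\gamma\frac{g(\zeta)}{s-\zeta}\,d\zeta,\qquad\re s>0 .
\]
They have three elementary properties.
\begin{itemize}
\item[(C1)] If $\gamma$ lies on the imaginary axis then $\|\cC_\gamma g\|^2\le\int_\gamma|g|^2|d\zeta|$, since $\cC_\gamma$ is then the orthogonal projection onto $\cH_2$, up to orientation.
\item[(C2)] By Minkowski's inequality, $\|\cC_\gamma g\|\le\int_\gamma|g|\,|\re\zeta|^{-1/2}|d\zeta|$.
\item[(C3)] Let $\beta(\zeta)=\prod_{i=1}^j(\zeta+t_i)/(\zeta-t_i)$ with $t_i>0$. The kernel $(1-\beta(\zeta)/\beta(s))/(s-\zeta)$ is strictly proper in $s$ with denominator $\prod(s+t_i)$, and $|1/\beta(s)|\le1$. So $\cC_\gamma g$ is within $\|\cC_\gamma(\beta g)\|$ of a rational matrix of degree $O(j)$.
\end{itemize}
Our curves and densities are symmetric under conjugation, so these rational matrices are real.

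Fix any real $a$, let $\ell$ be a large integer and put $\rho=(\ell+\frac12)^2\pi^2$. On the circle $|s-a|=\rho$ we have $|s+\mu_j|\ge c|\ell+\frac12-j|(\ell+j)$, so $\cN-I=O(\ell^{-1}\log\ell)$ there. For $0\le t\le1$ the operator $A-t(BF+LC)$, defined by its form on $H^1(0,1)$, therefore has the resolvent
\[
\Phi-t\,\Phi\begin{bmatrix}B&L\end{bmatrix}\left(I+t(\cN-I)\right)^{-1}\begin{bmatrix}F\\C\end{bmatrix}\Phi
\]
on the circle. Its Riesz projection is norm continuous in $t$, so it has rank $\ell+1$ for all $t$. Thus $K_a$ is bounded on $|\zeta|=\rho$ uniformly in $\ell$, and its principal parts inside this circle add up to a rational matrix of degree at most $\ell+1$.

The rest of $K_a$ is $\cC_\gamma K_a$, where $\gamma$ runs up the imaginary axis with a detour along the left half of $|\zeta|=\rho$. On the upper and lower rays of $\gamma$ we replace $K_a$ by $K^\pm(\cdot+a)$. By (\ref{close}) and (C1) the error is $O(e^{-c\ell})$. Then we rotate both rays onto the negative axis by Cauchy's theorem. This produces
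\[
f_\rho(s)=\int_\rho^\infty\frac{h(\lambda-a)}{s+\lambda}\,d\lambda
\]
and leaves the bounded density $K_a-K^\pm(\cdot+a)$ on the upper and lower halves of the semicircle.

To the semicircle we apply (C3) with $\beta=((\zeta+\rho)/(\zeta-\rho))^\ell$. Where $|\arg(-\zeta)|\le\pi/4$ we have $|\beta|\le\tan^\ell(\pi/8)$. Elsewhere $|\beta|\le1$ and the density is $O(e^{-c\ell})$ by (\ref{close}). So (C2) gives
\begin{equation}\label{dec}
K_a=f_\rho+R_\ell+g_\ell,\qquad R_\ell\mbox{ rational of degree }O(\ell),\qquad\|g_\ell\|=O(e^{-c\ell}).
\end{equation}

\section{The Best Compensator of Order $n$}
It remains to approximate $f_\rho$. We rescale so that the cut starts at $1$.

\begin{lemma}\label{markov}
Let $1\le\alpha\le2$. Let the matrix function $h$ be holomorphic near $\{\re\lambda\ge0,\ |\lambda|\ge1\}$, real for real $\lambda$, and bounded there by $c_1|\lambda|^{-\alpha-1/2}$. Put
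\[
f(s)=\int_1^\infty\frac{h(\lambda)}{s+\lambda}\,d\lambda,\qquad\epsilon_n=n^{1/4}\exp\left(-\pi\sqrt{2\alpha n/r}\right).
\]
(a) If $h$ has $r$ rows or $r$ columns then $e_n(f)\lesssim\epsilon_n$.

\noindent(b) If $h$ is $r\times r$ and $\lambda^{\alpha+1/2}h(\lambda)-I$ has operator norm at most $1/2$ for $\lambda\ge1$ then $e_n(f)\gtrsim\epsilon_n$.

\noindent The constants depend only on $\alpha$, $c_1$ and the dimensions of $h$.
\end{lemma}

\noindent\emph{Proof of (a).} For a positive integer $k$ put
\[
\Lambda=\pi\sqrt{(2k+1)/\alpha},\qquad\nu(\lambda)=\frac{\alpha(\Lambda-\log\lambda)^2}{2\pi^2},\qquad\lambda_*=e^{\Lambda-\pi/\sqrt\alpha}.
\]
Then $\nu(1)=k+\frac12$ and $\nu(\lambda_*)=\frac12$. In the half annulus $1\le|\lambda|\le\lambda_*$, $\re\lambda\ge0$, the function $\nu$ is an integer only at $\lambda_j=\exp(\Lambda-\pi\sqrt{2j/\alpha})$, $j=1,\ldots,k$. Let $\gamma_\pm$ run from $1$ to $\lambda_*$ along the upper and lower boundary of the half annulus. Since $(e^{2\pi i\nu}-1)^{-1}+(e^{-2\pi i\nu}-1)^{-1}=-1$, the residue theorem gives
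\[
f(s)-\sum_{j=1}^k\frac{h(\lambda_j)}{|\nu'(\lambda_j)|(s+\lambda_j)}
=\int_{\lambda_*}^\infty\frac{h\,d\lambda}{s+\lambda}-\sum_\pm\int_{\gamma_\pm}\frac{h\,d\lambda}{(e^{\pm2\pi i\nu}-1)(s+\lambda)},
\]
where $\nu'$ is the derivative. The sum on the left has degree at most $rk$.

For $\lambda=e^{\tau+i\theta}\in\gamma_\pm$ we have $|e^{\pm2\pi i\nu}|=\exp(2\alpha(\Lambda-\tau)|\theta|/\pi)$. On the imaginary axis this is at least $e^\pi$. On the two arcs the phase differs from $\pi$ by $\alpha\theta^2/\pi\le\pi/2$. So on all of $\gamma_\pm$
\[
|e^{\pm2\pi i\nu}-1|^{-1}\le2\exp\left(-2\alpha(\Lambda-\tau)|\theta|/\pi\right).
\]
We estimate the pieces as Cauchy integrals in $\zeta=-\lambda$. On the imaginary axis the density is $O(e^{-\alpha\Lambda}|\lambda|^{-1/2})$, which contributes $O(\Lambda^{1/2}e^{-\alpha\Lambda})$ by (C1). The outer arcs and the tail contribute $O(e^{-\alpha\Lambda})$ by (C2). On the inner arcs we use (C3) with $j=\lceil2\alpha\Lambda/\pi\rceil$ and all $t_i=1$. There $|\beta|=\tan^j(|\theta|/2)\le e^{-j(\pi/2-|\theta|)}$, so the error is again $O(e^{-\alpha\Lambda})$.

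The total degree is $rk+O(\sqrt k)$. We may therefore take $k=n/r-O(\sqrt n)$, and then $\alpha\Lambda=\pi\sqrt{2\alpha n/r}-O(1)$. \hfill$\square$

\medskip
\noindent\emph{Proof of (b).} A competitor $R$ is in $\cH_2$. So it has a stable minimal realization $C_1(s-A_1)^{-1}B_1$ of dimension at most $n$, which we normalize by $A_1+A_1'+B_1B_1'=0$. Put $\Theta(s)=I+B_1'(s+A_1')^{-1}B_1$. Direct multiplication shows that
\[
\Theta(-s)'\Theta(s)=I,\qquad R\Theta=C_1(s+A_1')^{-1}B_1,\qquad\det\Theta=\frac{\det(s-A_1)}{\det(s+A_1)}.
\]
Thus $\Theta$ is unitary on the imaginary axis, and $\Theta$ and $R\Theta$ are holomorphic in $\re s\le0$. Let $\Lambda=\pi\sqrt{2n/(\alpha r)}$ and $\chi(s)=(1-s)^{-1/2}(1-se^{-\Lambda})^{-1}$. Closing the contour to the left gives
\[
\frac1{2\pi i}\int_{-i\infty}^{i\infty}\tr\left(\Theta'(f-R)\Theta\right)\chi\,ds=\int_1^\infty\tr\left(\Theta(-\lambda)'h(\lambda)\Theta(-\lambda)\right)\chi(-\lambda)\,d\lambda .
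\]
The left side is $O(\Lambda^{1/2}\|f-R\|)$ by the Cauchy-Schwarz inequality. On the right the integrand is nonnegative and $\tr\Theta'\Theta\ge r|\det\Theta|^{2/r}$, so the right side is at least
\[
c\int_0^\Lambda e^{-\alpha\tau}|\det\Theta(-e^\tau)|^{2/r}d\tau .
\]
If $t_i$ are the moduli of the eigenvalues of $A_1$ then $|\det\Theta(-\lambda)|\ge\prod|\lambda-t_i|/(\lambda+t_i)$. The logarithm of each factor is negative, and its integral against $d\lambda/\lambda$ over $(0,\infty)$ is $-\pi^2/2$. By Jensen's inequality the last display is at least
\[
c\Lambda\exp\left(-\frac{\alpha\Lambda}2-\frac{\pi^2n}{r\Lambda}\right)=c\Lambda\exp\left(-\pi\sqrt{2\alpha n/r}\right).
\]
Dividing by $\Lambda^{1/2}$ finishes the proof. \hfill$\square$

\medskip
We apply the lemma with $\alpha=2$ to the density $\rho^{\alpha+1/2}h(\rho\lambda-a)$. By (\ref{jump}) its constant $c_1$ does not depend on $\rho$, and a change of variables gives $e_n(f_\rho)=\rho^{-\alpha}e_n(f)$. Define
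\[
r_-=\rank M,\qquad r_+=\min(m,\rank L).
\]
The compensator $K_*$ vanishes on the kernel of $L$. So for the upper bound we restrict (\ref{dec}) to the orthogonal complement of that kernel and use (a) with $r=r_+$. For the lower bound we multiply on both sides by constant real matrices that turn $-M/(2\pi)$ into the identity of size $r_-$. This does not raise the degree of a competitor, and by (\ref{jump}) part (b) applies for all large $\rho$.

Finally we take $\ell=\lceil c_2\sqrt n\,\rceil$, with $c_2$ so large that $\|g_\ell\|=O(e^{-7\sqrt n})$. By (\ref{dec}), $e_n(K_a)$ lies between $e_{n+O(\ell)}(f_\rho)-\|g_\ell\|$ and $e_{n-O(\ell)}(f_\rho)+\|g_\ell\|$. Changing $n$ by $O(\sqrt n)$ changes $\epsilon_n$ by a bounded factor, $g_\ell$ is negligible because $2\pi<7$, and $\rho\asymp n$. With (\ref{comp}) this proves our main result.

\begin{theorem}\label{thm1}
For the rod as specified in Section 2, and for all large $n$,
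\[
n^{-7/2}\exp\left(-4\pi\sqrt{n/r_-}\right)\lesssim J_n-J_*\lesssim n^{-7/2}\exp\left(-4\pi\sqrt{n/r_+}\right),
\]
where the lower bound requires $r_-\ge1$. The constants depend on the data but not on $n$. In particular (\ref{main}) holds under the rank condition $r_-=r_+=r$.
\end{theorem}

\section{Example One}
Suppose that the noise is uniform and that no sensor is at an actuator. Then $L$ is a positive multiple of $\phi_0c_0'$, so $r_+=1$. Since $C_0EB_0=0$ we have $M=\frac q2B_0'EB_0FL$. The matrix $B_0'EB_0$ is positive definite, and testing (\ref{ric}) with $\phi_0$ gives $|F\phi_0|^2=q$. Hence $M\ne0$ and
\[
J_n-J_*\asymp n^{-7/2}e^{-4\pi\sqrt n}
\]
for any number of devices. This covers Example 3 of \cite{Kr21}, which has actuators at $0,\frac12,1$ and sensors at $\frac14,\frac34$.

If the noise excites enough modes then typically $r=\min(m,p)$, wherever the devices are. To see this, take the residue of (\ref{refl}) at $s=-\mu_j$,
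\begin{equation}\label{gain}
D_c(\mu_j)'F\phi_j=\frac{q}{2\mu_j}B^*\phi_j,\qquad j\ge1 .
\end{equation}
If $\eta'F=0$ then $\eta'B^*\phi_j\to0$, because $D_c(\mu_j)\to I$. The mean square of this sequence is $\eta'B_0'EB_0\eta$, so $\eta=0$. Thus $F$ has rank $m$. Choose $k$ so that $F$ and $C$ have ranks $m$ and $p$ on the span of $\phi_0,\ldots,\phi_k$.

Let $\sigma=0$ and let $W_0$ range over the positive definite matrices on that span. By (\ref{ric}), $W_0\mapsto\Sigma$ is a homeomorphism onto an open set of symmetric matrices. Since $FL=F\Sigma C^*$, the matrix $M$ is a polynomial in $\Sigma$. This polynomial has full rank at a small multiple of the orthogonal projection onto a generic subspace of dimension $\min(m,p)$. So $r_-=r_+=\min(m,p)$ for an open dense set of $W_0$.

\section{Example Two}
Now let the noise be white. First take one actuator and one sensor, placed anywhere, with positive coefficients. The function
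\[
D_c(\lambda)=1+\sum_j\frac{(F\phi_j)(B^*\phi_j)}{\lambda+\mu_j}
\]
tends to $1$ and has no zeros for $\lambda>0$, since $D_c^{-1}=1-F\Phi_cB$. So it is positive there. It follows that $F\phi_0=\sqrt q$ and, by (\ref{gain}), that all the residues are nonnegative. Thus $D_c$ is a Stieltjes function.

By \cite[Chapter 7]{SSV12}, $\psi(\lambda)=q/(2\lambda D_c(\lambda))$ is then also a Stieltjes function. It is finite at $0$ and vanishes at infinity, so it is a positive mixture of the functions $1/(\lambda+t)$, $t>0$. The Green function of $\Phi(t)$ is positive, and (\ref{gain}) gives
\[
F^*=\psi(-A)B+\tfrac12\sqrt q\,\phi_0>0\quad\mbox{on }[0,1].
\]
In the same way $L>0$. Hence $FL>0$ and $M>0$, so (\ref{main}) holds with $r=1$.

Next take $m$ collocated pairs at any sites, matched in the sense that $\sigma C_0=\sqrt q\,B_0'$. Then $\Sigma=\sigma^2P/q$, $L=\sigma F^*/\sqrt q$ and
\[
M=\frac\sigma{\sqrt q}\left(\frac q2I+FF^*\right)B_0'EB_0\left(\frac q2I+FF^*\right).
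\]
This is positive definite, so (\ref{main}) holds with $r=m$. To leading order, white noise calls for $m$ times as many states as the uniform noise of Example One.

\section{Time Varying Compensators}
We now allow any compensator
\begin{equation}\label{ltv}
\dot\xi=A_1(t)\xi+B_1(t)y,\qquad u=C_1(t)\xi,\qquad\xi(0)=0\in\mathbb R^n,
\end{equation}
with locally bounded measurable coefficients. We start the rod from a centered Gaussian state of covariance $\Sigma$, independent of the noises. The cost $J$ is the upper limit as $t_f\to\infty$ of the expected average cost over $[0,t_f]$. We assume that $J<\infty$ and $r=r_-\ge1$.

We read each transfer function of Section 2 as a causal operator. The expected cost is the sum of the costs of the responses to the initial state and to the noise impulses. Each response is a variational solution, with $z$ locally square integrable in $H^1(0,1)$, and so satisfies
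\[
\frac d{dt}\langle z,Pz\rangle+q|z|^2+|u|^2=|u+Fz|^2 .
\]
For fixed $t$, a row of the kernel $X(t,\cdot)$ is a backward trajectory of the dual system. It starts at a row of $F$ and is controlled by a row of $Z(t,\cdot)$. So the dual identity gives
\[
{\rm E}|u(t)+Fz(t)|^2=\tr F\Sigma F^*+\int_0^t|Z(t,t_1)+X(t,t_1)L|^2dt_1,
\]
where the boundary term at $t_1=0$ is exactly the contribution of the initial state. Together these give
\begin{multline*}
{\rm E}\int_0^{t_f}\left(q|z|^2+|u|^2\right)dt+{\rm E}\langle z(t_f),Pz(t_f)\rangle\\
=\tr P\Sigma+t_fJ_*+\|D_c(T-T_*)D_f\|^2_{HS(0,t_f)} .
\end{multline*}

Since $J<\infty$, the second term on the left is bounded along some sequence $t_f\to\infty$. So if $\epsilon^2>J-J_*$ there is a unit time interval, which we call $[0,1]$, on which $D_c(T-T_*)D_f$ has Hilbert-Schmidt norm at most $\epsilon$. Restriction to an interval respects products of causal operators. The operators $D_c^{-1}$, $D_f^{-1}$, $G$, $(I+T_*G)^{-1}$ and $(I+GT_*)^{-1}$ are bounded on it, because their transfer functions are bounded in a right half plane. For small $\epsilon$, (\ref{diff}) then gives $\|K-K_*\|_{HS(0,1)}=O(\epsilon)$.

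We use (\ref{dec}) with $a=0$ and $\ell$ as in Section 4. For every $t_0$, the kernel of $K-R_\ell$ restricted to $t>t_0>t_1$ has rank at most $n+O(\ell)$. We also have $\int_{t_1}^t((t-t_0)(t_0-t_1))^{-1/2}dt_0=\pi$. For $f\in\cH_2$ with impulse response $\check f$, let $\mathsf H_f$ be the operator on $L^2(0,\infty)$ with kernel $(tt_1)^{-1/4}\check f(t+t_1)$. Averaging over $t_0\in[\frac13,\frac23]$ shows that
\begin{equation}\label{hank}
\mathsf H_{f_\rho}\mbox{ is within }O(\epsilon+e^{-7\sqrt n})\mbox{ of an operator of rank }n+O(\ell).
\end{equation}
The part of the kernel with $\max(t,t_1)>\frac13$ is negligible here, since $\check f_\rho(t)=O(e^{-\rho t})$. After the scaling and the constant matrices of Section 4, $\mathsf H_{f_\rho}$ becomes $\rho^{-\alpha}\mathsf H_f$ with $f$ as in Lemma \ref{markov}(b) and $\alpha=2$.

Suppose that $\mathsf H_f$ is within $e^{-\Lambda}/2$ of an operator of rank $k$, with $\Lambda$ large. For $\psi\in L^2(0,\infty;\mathbb C^r)$ put
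\[
\varphi(\tau)=e^{(1/4-\alpha/2)\tau}\int_0^\infty\exp(-e^\tau t)\,t^{-1/4}\psi(t)\,dt .
\]
Then $\re\langle\mathsf H_f\psi,\psi\rangle\ge\frac12\int_0^\infty|\varphi|^2$. By the Mellin transform, with $\mathcal F$ the unitary Fourier transform,
\[
\int|\psi|^2=\int\left|\mathcal F(e^{\alpha\tau/2}\varphi)(\omega)\right|^2\,|\Gamma(\tfrac14+i\omega)|^{-2}d\omega .
\]
The form $\mathcal B(\varphi)=e^{-\Lambda}\int|\psi|^2+\int_{-\infty}^0|\varphi|^2$ is closed and densely defined in $L^2(\mathbb R;\mathbb C^r)$. On the kernel of the rank $k$ operator it is at least $\int|\varphi|^2$. So its spectral projection $\Pi$ for $[0,1)$ has rank at most $k$, and on its whole domain
\[
\int|\varphi|^2\le\int|\Pi\varphi|^2+\mathcal B(\varphi).
\]

We insert $\varphi=\pi^{-1/4}e^{i\omega_0\tau-(\tau-\tau_0)^2/2}$ times each coordinate vector. For $\tau_0>0$ Stirling's formula gives
\[
\mathcal B(\varphi)\lesssim(1+|\omega_0|)^{1/2}e^{-\Lambda+\alpha\tau_0+\pi|\omega_0|}+e^{-\tau_0^2}.
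\]
These Gaussians resolve the identity with respect to $d\tau_0\,d\omega_0/(2\pi)$. Integrating over the triangle $\tau_0>0$, $\alpha\tau_0+\pi|\omega_0|<\Lambda-\log\Lambda$ yields
\[
\frac{r(\Lambda-\log\Lambda)^2}{2\pi^2\alpha}\le k+O(\Lambda).
\]
Hence $\Lambda\le\pi\sqrt{2\alpha k/r}+O(\log k)$. Comparing this with (\ref{hank}) proves the following.

\begin{theorem}
For the rod with $r_-\ge1$ there is a constant $\kappa$ such that, for all large $n$, every compensator (\ref{ltv}) has cost
\[
J\ge J_*+n^{-\kappa}\exp\left(-4\pi\sqrt{n/r_-}\right).
\]
\end{theorem}

\section{Plates and Solids}
We return to time invariant compensators and let $d=2$ or $3$. We define the diagonal of $\cG$ by subtracting a fixed fundamental solution of the Laplacian from the Green function. With a suitable additive constant when $d=2$, for large $s\in S$
\begin{equation}\label{green2}
\cG(s)=g_d(s)I+O\left(e^{-c\sqrt{|s|}}\right),\qquad g_2(s)=-\frac{\log s}{4\pi},\quad g_3(s)=-\frac{\sqrt s}{4\pi}.
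\end{equation}
To see this, multiply the free space Green function by a cutoff supported near $x_j$. The result solves the equation up to a term that is $O(e^{-c\sqrt{|s|}})$ in $L^2(\Omega)$, and $\Phi(s)$ is uniformly bounded from $L^2(\Omega)$ to $H^2(\Omega)\subset C(\bar\Omega)$.

By (\ref{green2}) $G$ is exponentially small. Since $\sigma=0$, the functions $F\Phi L$ and $D_f$ are rational. Applying (\ref{refl}) to $B$ gives
\[
D_c(s)=\tilde D_c^{-1}\left(I+\frac q{2s}B_0'\left(\cG(-s)-\cG(s)\right)B_0\right).
\]
Let $D_c^\pm$ be this expression with $\cG(s)$ replaced by the continuation of $g_d(s)I$ from the upper or lower half plane, and put $K^\pm=-(D_c^\pm)^{-1}F\Phi LD_f^{-1}$. Then (\ref{close}) holds. At $s=-\lambda$ the two continuations of $g_d$ differ by a nonzero constant times $\lambda^{d/2-1}$. So (\ref{jump}) becomes
\[
h(\lambda)=-c\,\lambda^{-\alpha-1/2}\left(B_0'B_0FL+o(1)\right),\qquad\alpha=\frac{5-d}2 .
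\]

There are now too many modes in $|\zeta|<\rho$ to keep them all, so we change $\gamma$. Fix $\rho_0$ such that $K_a$ has no poles on $|\zeta|=\rho_0$ or in $|\zeta|\ge\rho_0$, $|\arg\zeta|\le3\pi/4$. We replace the arc $|\zeta|=\rho$, $|\arg(-\zeta)|\le\pi/4$ by the corresponding arc of radius $\rho_0$ and two radial segments. Then $K_a-\cC_\gamma K_a$ is a fixed rational matrix.

Rotating the rays as before produces $f_\rho$. The remaining density is $O(e^{-c\ell})$ except in the set $\rho_0\le|\zeta|\le\rho$, $|\arg(-\zeta)|\le\pi/4$, where it is bounded. We apply (C3), repeating each of the numbers $2^i\rho_0\le\rho$ exactly $\ell$ times. At every point of that set one of the distinct factors has modulus below a fixed constant less than one, so $|\beta|\le e^{-c\ell}$.

Thus (\ref{dec}) holds with $R_\ell$ of degree $O(\ell\log\ell)$. In the argument of Section 4 the order now shifts by $O(\sqrt n\log n)$, which changes $\epsilon_n$ by at most a power of $n$. For uniform noise $FL$ has rank one, as in Example One. We obtain our last result.

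\begin{theorem}
Let $\Omega$ be a smooth bounded connected domain of dimension $d=2$ or $3$, with the data as in Section 2. In particular $\sigma=0$, the sites are interior and no sensor is at an actuator. Put $r_-=\rank FL$ and $r_+=\min(m,\rank L)$. There is a constant $\kappa$ such that for all large $n$
\[
n^{-\kappa}e^{-2\pi\sqrt{(5-d)n/r_-}}\le J_n-J_*\le n^{\kappa}e^{-2\pi\sqrt{(5-d)n/r_+}},
\]
where the lower bound requires $r_-\ge1$. For uniform noise $r_-=r_+=1$.
\end{theorem}

\section{Conclusion}
Under the rank condition $r_-=r_+=r$ we have found, up to constant factors, the excess cost of the best LQG compensator of order $n$ for the rod, and we have shown that time variation cannot improve its exponent. Under the same condition and the assumptions of Section 2, the order needed for an excess cost $\epsilon$ in dimension $d\le3$ is asymptotic to $r\log^2(1/\epsilon)/(4\pi^2(5-d))$. So for the same $r$ a solid needs, to leading order, only twice as many states as a rod. When $r_-<r_+$ our bounds do not meet, and we expect that further terms of the jump (\ref{jump}) decide the rate.

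\end{document}
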